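\documentclass[12pt]{article}
\usepackage{times}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\Ch}{\mathop{\mathrm{Ch}}\nolimits}
\newcommand{\upperW}{\overline{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Near-Feasible Stable Matchings with Over-Budget Contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study matching with contracts between doctors and budget-constrained hospitals with additive utilities. By a result of Kawase and Iwasaki, a stable matching exists after each budget is at most doubled, provided that no single wage exceeds the \emph{original} budget. However, a larger budget makes new contracts affordable, and these can block. We determine how much budgets must grow when such contracts are taken into account. In general no factor suffices, even with three doctors and two hospitals. Under \emph{diminishing returns}, meaning that a hospital's utility per unit wage from a doctor does not increase with her wage, the optimal factor is exactly $k+2$, where $k$ bounds the number of doctors with an over-budget contract at each hospital. A deferred acceptance mechanism attains this factor in near-linear time. The lower bound holds both for fixed wages and for two hospitals with negotiable wages and quasi-linear utilities. In quasi-linear markets with $n$ doctors, the optimal factor is $\Theta(n)$.
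\end{abstract}

{\small\noindent\textbf{\textit{JEL Classification---}} C78, D47}

\section{Introduction}

This paper asks how much money is needed to stabilize a two-sided market in which employers (hospitals) pay workers (doctors) out of limited budgets. Without budgets, the job market of Kelso and Crawford~\cite{KC82} has a stable matching whenever workers are gross substitutes. Mongell and Roth~\cite{MR86} showed that budgets destroy this guarantee, and deciding existence is NP-hard~\cite{MM10}.

Kawase and Iwasaki~\cite{KI17} restore existence by moving to a nearby market. For additive utilities, they find a matching that is stable once the budget $B_h$ of each hospital $h$ is raised by less than its largest wage $\upperW_h$. They also prove that this increment is optimal. Their model assumes $\upperW_h\le B_h$, so no budget has to be more than doubled.

While budgets are fixed, the assumption $\upperW_h\le B_h$ costs nothing, because an unaffordable contract can be deleted. This is no longer true when budgets change. A hospital whose budget rises from $10$ to $18$ may dismiss its staff and hire a specialist who asks for $17$. If we put the specialist back into the market and run the mechanism again, the hospital may end up paying $25$, which brings another specialist within reach. Hence the factor $2$ applies to a planner who can forbid every contract above the original budget. We ask what can be guaranteed when a hospital may sign any contract that its new budget covers.

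Call a doctor \emph{expensive} for $h$ if she has a contract with $h$ whose wage exceeds $B_h$. For additive utilities and finitely many contracts, we prove the following.
\begin{itemize}
\item In general, there is no guarantee in terms of the numbers of doctors and hospitals. For every $\rho$, some market with three doctors and two hospitals has no stable matching when budgets may be raised by factors up to $\rho$ (Theorem~\ref{thm:three}).
\item Suppose that paying a given doctor more never raises the hospital's utility per unit wage from her. We call this condition \emph{diminishing returns}. If each hospital has at most $k$ expensive doctors and $\upperW_h\le\beta B_h$, the optimal factor is exactly
\[
1+\min\{\beta,\;k+1\}
\]
(Theorems~\ref{thm:exact} and~\ref{thm:upper}). Thus, with no bound on wages, each expensive doctor costs one additional budget in the worst case. The lower bound holds when each doctor--hospital pair has a single possible wage. It also holds for two quasi-linear hospitals that bid for doctors who always prefer a higher wage.
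\item In quasi-linear markets with $n$ doctors, the optimal factor lies between $\lfloor n/4\rfloor$ and $n+2$. The lower bound needs only two hospitals (Theorem~\ref{thm:linear}).
\end{itemize}
The case $k=0$ is the setting of~\cite{KI17}. There the bound $1+\beta$ is theirs, although their lower bound uses a number of hospitals that tends to infinity, whereas two suffice in our quasi-linear construction. We know of no earlier lower bound above $2$ for this problem, and of no earlier upper bound that is independent of the wages.

Our lower bounds share one idea. A hospital faces a ladder of \emph{stars}, each somewhat more costly and far more valuable than the previous one. The rest of the market forces the hospital to spend most of its original budget on cheap \emph{juniors}, and ensures that comparable juniors remain available to it. If these juniors are valuable, the hospital trades its star for one more of them. If they are not, it trades its entire staff for the next star. So it can be stable only at the top of the ladder. The difficulty is that the other hospitals must play their roles even though their budgets may also be multiplied by a large factor. Our mechanism works by cutting a gap into the ladder before deferred acceptance begins.

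The ladder is a discrete form of increasing returns, a classical obstacle to equilibrium; see Scarf~\cite{Scarf94}. The device of letting a hospital's rejections send it better applicants, which we use for fixed wages, already appears in the lower bound of~\cite{KI17}. Our mechanism builds on the compatibility condition and the greedy choice function of that paper, and through them on Dantzig's algorithm for the fractional knapsack problem~\cite{Dantzig57}.

We now turn to other related work. Dean, Goemans, and Immorlica~\cite{DGI06} obtain stable assignments of jobs with sizes by overloading each machine by at most one job. Small capacity changes also restore stability with couples~\cite{NV18}, with multidimensional constraints~\cite{NNT21}, and in hypergraphs~\cite{Csaji25}. Recent papers examine the incentives~\cite{Glitzner26} and the complexity~\cite{Csaji26} of such changes. Alternatively, one can keep the budgets and weaken stability~\cite{Abizada16,KI18,KI20}. Closer to our question, Ahmadzadeh and Kamali-Shahdadi~\cite{AK23} treat negotiable wages with multiplicative production, and change each budget by at most the value of one worker. In Fisher markets with indivisible goods, equilibria can fail to exist on a set of budgets of positive measure~\cite{BNT21,SH18}. For additive values, Barman and Krishnamurthy~\cite{BK19} restore them by changing each budget by at most the largest price of a fractional equilibrium. Like $\upperW_h$, the increments in~\cite{AK23,BK19} are measured by one worker or good, which may be worth many budgets.

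Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:imposs} presents the lower bounds, two of which are proved in the appendix. Section~\ref{sec:cond} introduces diminishing returns, Section~\ref{sec:mech} gives the mechanism, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We use the additive model of~\cite{KI17}, except that wages need not be below budgets. There are finite sets $D$ of doctors and $H$ of hospitals, and a finite set $X\subseteq D\times H\times\mathbb{R}_{++}$ of contracts. The doctor and the wage of a contract $x$ are $x_D$ and $x_W$. For $X'\subseteq X$, we write $X'_d$ and $X'_h$ for the contracts in $X'$ that involve $d$ and $h$, respectively.

Doctor $d$ has a strict preference $\succ_d$ over $X_d\cup\{\emptyset\}$, and a contract is \emph{acceptable} if she prefers it to $\emptyset$. All contracts in our constructions are acceptable. Hospital $h$ has a budget $B_h>0$ and a utility $f_h(x)\ge0$ for each $x\in X_h$, which is extended additively to sets. Its \emph{wage bill} in $X'$ is $w_h(X')=\sum_{x\in X'_h}x_W$. We assume $X_h\neq\emptyset$ and put
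\[
\upperW_h=\max_{x\in X_h}x_W
\quad\text{and}\quad
k_h=\bigl|\{x_D\mid x\in X_h,\ x_W>B_h\}\bigr|.
\]
Thus $k_h$ counts the doctors who are expensive for $h$.

A \emph{matching} is a set of acceptable contracts with at most one contract per doctor.

\begin{definition}[$B'_H$-stability]
Let $B'_H=(B'_h)_{h\in H}$ be a budget profile. A matching $X''\subseteq X_h$ \emph{blocks} a matching $X'$ if $w_h(X'')\le B'_h$, $f_h(X'')>f_h(X'_h)$, and the doctor of each contract in $X''\setminus X'$ prefers it to her assignment in $X'$. A matching $X'$ is \emph{$B'_H$-stable} if $w_h(X')\le B'_h$ for all $h$ and nothing blocks it.
\end{definition}

\begin{definition}[Optimal factor]
A factor $\rho$ \emph{suffices} for a market if the market has a $B'_H$-stable matching for some $B'_H$ with $B_h\le B'_h\le\rho B_h$ for all $h$. The \emph{optimal factor} of a class of markets is the infimum of the factors that suffice for every market in the class.
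\end{definition}

Two classes are of special interest. A market has \emph{fixed wages} if each doctor--hospital pair has at most one contract. A market is \emph{quasi-linear} if each pair $(d,h)$ that has a contract comes with an integer reservation wage $r_{dh}\ge1$ and an integer value $v_{dh}\ge r_{dh}$ such that:
\begin{itemize}
\item the contracts of the pair are $(d,h,w)$ for all integers $w\in[r_{dh},v_{dh}]$, and all are acceptable;
\item the hospital's utility from $(d,h,w)$ is $v_{dh}-w$;
\item each doctor prefers a contract with a larger \emph{surplus} $w-r_{dh}$, and breaks ties arbitrarily.
\end{itemize}
This is the market of~\cite{KC82,MR86} with additive production and integer salaries. If $r_{dh}$ does not depend on $h$, then every doctor prefers a higher wage to a lower one, wherever it is offered.

We next recall the generalized deferred acceptance (DA) mechanism~\cite{HM05}. Each hospital is given a choice function with $\Ch_h(X')\subseteq X'$ for $X'\subseteq X_h$, and $\Ch_H(X')=\bigcup_h\Ch_h(X'_h)$. Start with $R^{(0)}=\emptyset$. In round $i$, each doctor proposes her favorite acceptable contract outside $R^{(i-1)}$, if there is one. Let $Y^{(i)}$ be the set of proposals and let $R^{(i)}=R^{(i-1)}\cup(Y^{(i)}\setminus\Ch_H(Y^{(i)}))$. The mechanism returns $Y^{(i)}$ in the first round without a rejection. We need three conditions, each required for all $X''\subseteq X'\subseteq X_h$.
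\begin{description}
\item[Substitutability (SUB):] $X''\setminus\Ch_h(X'')\subseteq X'\setminus\Ch_h(X')$.
\item[Irrelevance of rejected contracts (IRC):] if $\Ch_h(X')\subseteq X''$, then $\Ch_h(X'')=\Ch_h(X')$.
\item[Compatibility (COM):] if $X''$ is a matching with $w_h(X'')\le\max\{B_h,w_h(\Ch_h(X'))\}$, then $f_h(X'')\le f_h(\Ch_h(X'))$.
\end{description}

The next lemma is Theorem~2 in the full version of~\cite{KI17}. We include the argument to show that it does not need $\upperW_h\le B_h$.

\begin{lemma}[Kawase and Iwasaki]\label{lem:DA}
If every $\Ch_h$ satisfies SUB, IRC, and COM, then the output $Y$ of the generalized DA is $B'_H$-stable for $B'_h=\max\{B_h,w_h(Y)\}$.
\end{lemma}

\begin{proof}
Let $T^{(i)}=Y^{(i)}\cup R^{(i-1)}$. A proposal that is not rejected is made again, so these sets increase with $i$. We claim that $\Ch_H(T^{(i)})=\Ch_H(Y^{(i)})$. This is trivial for $i=1$. If it holds for $i-1$, then $T^{(i-1)}\setminus\Ch_H(T^{(i-1)})=R^{(i-1)}$. By SUB, no contract of $R^{(i-1)}$ is chosen from $T^{(i)}$, and IRC gives the claim for $i$. Hence the last set $T$ satisfies $\Ch_H(T)=Y$. Every contract that a doctor prefers to her assignment has been rejected, so a blocking set for $h$ would be a subset of $T_h$. COM excludes this.
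\end{proof}

\section{Impossibility}\label{sec:imposs}

We begin with a small market that the allowed increase of budgets cannot repair. Its contracts may be read as offering different workloads, with utility growing faster than pay.

\begin{theorem}\label{thm:three}
For every positive integer $\rho$, there is a market with three doctors and two hospitals with equal budgets for which the factor $\rho$ does not suffice.
\end{theorem}

\begin{proof}
Let $K=4\rho$. The doctors are a star $s$ and two juniors $a,b$. The hospitals are $h_0$ and $g$, each with budget $4$. For $d\in\{a,b\}$, $t,i\in\{1,\dots,K\}$, and $j\in\{2,\dots,K\}$, the contracts and utilities are
\begin{align*}
z_j&=(s,h_0,j), & f_{h_0}(z_j)&=4^j,\\
x_{d,t}&=(d,h_0,1+1/t), & f_{h_0}(x_{d,t})&=2\cdot4^t,\\
y_{d,t,i}&=(d,g,i+1+1/t), & f_g(y_{d,t,i})&=4^i+t/K.
\end{align*}
The star prefers a larger $j$. A junior $d$ prefers a smaller $t$, and for equal $t$ her ranking is
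\[
y_{d,t,K}\succ_d\dots\succ_d y_{d,t,1}\succ_d x_{d,t}.
\]
Suppose that a matching is $B'_H$-stable, where both budgets lie in $[4,K]$.

First, $g$ employs exactly one junior. If it employs none, $\{y_{a,1,1}\}$ blocks. If it employs both, let $y_{d,t,i}$ be a contract of $g$ with the largest $i$. The wage bill of $g$ exceeds $i+3$, so $i<K$, and its utility is at most $2(4^i+1)<4^{i+1}$. Then $\{y_{d,t,i+1}\}$, whose wage is at most $i+3$, blocks. By symmetry, we may assume that the only contract of $g$ is $y_{b,t,i}$.

Second, $h_0$ employs both $s$ and $a$. Without $s$ its wage bill is at most $2$, and it could add $z_2$. So it holds some $z_j$. If $a$ were unemployed, $\{x_{a,K}\}$ would block. So it also holds some $x_{a,t'}$.

Third, $t'\le t\le j$. If $t'>t$, then $\{y_{a,t',i}\}$ blocks: doctor $a$ prefers it to $x_{a,t'}$, and for $g$ it is cheaper and better than $y_{b,t,i}$. If $t>j$, then $h_0$ blocks by replacing $z_j$ with $x_{b,j}$, which is cheaper, has twice the utility, and is preferred by $b$.

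The utility of $h_0$ is therefore at most $3\cdot4^j$. Its wage bill exceeds $j+1$, so $j<K$. Thus $\{z_{j+1}\}$ blocks, a contradiction.
\end{proof}

In this market a single doctor supplies the whole ladder. That cannot happen with fixed wages or quasi-linear utilities. Nevertheless, in both classes each expensive doctor can supply one step, and a step can be almost as large as the budget.

\begin{theorem}\label{thm:exact}
Let $k\ge0$ be an integer and let $0<\alpha<\beta\le k+1$. There is a market with $k_h\le k$ and $\upperW_h\le\beta B_h$ for all $h\in H$ for which the factor $1+\alpha$ does not suffice. It can be chosen in either of the following classes:
\begin{enumerate}
\item[(i)] markets with fixed wages;
\item[(ii)] quasi-linear markets with two hospitals in which $r_{dh}$ does not depend on $h$.
\end{enumerate}
\end{theorem}

These markets have many juniors. With steps of about half a budget, the quasi-linear construction needs only as many juniors as stars.

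\begin{theorem}\label{thm:linear}
For every positive integer $\rho$, there is a quasi-linear market with $4\rho$ doctors and two hospitals for which the factor $\rho$ does not suffice. One may require either that $r_{dh}$ does not depend on $h$, or that the two budgets are equal.
\end{theorem}

With equal budgets, any increase that admits a stable matching must multiply the \emph{sum} of the budgets by more than $(\rho+1)/2$. So pooling the subsidy does not avoid linear growth. Theorems~\ref{thm:exact} and~\ref{thm:linear} are proved in Appendices~\ref{app:fixed} and~\ref{app:ql}.

\section{New Condition: Diminishing Returns}\label{sec:cond}

Theorem~\ref{thm:three} shows that a bound in terms of $k_h$ requires some restriction on utilities. The following one is enough, and it places no restriction on the doctors' preferences.

\begin{definition}[Diminishing returns]
A market has \emph{diminishing returns} if $f_h(x)/x_W\ge f_h(x')/x'_W$ whenever $x,x'\in X_h$ involve the same doctor and $x_W<x'_W$.
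\end{definition}

The condition is vacuous for fixed wages. It holds whenever a hospital's utility from a doctor is nonincreasing in her wage, and hence in quasi-linear markets. It also holds when utility is proportional to the wage.

For each hospital $h$, order $X_h$ by nonincreasing utility per unit wage. Break ties in favor of the lower wage, and remaining ties in a fixed way. The words \emph{precede} and \emph{follow} refer to this order. Under diminishing returns, the contracts of each doctor appear in increasing order of wage.

Algorithm~\ref{alg:screen} scans the contracts once with a wage ceiling $\theta$. When a doctor first exceeds the ceiling, that contract and all her later ones are dropped, and the ceiling falls by one budget. We call the contracts in the output $Z_h$ \emph{retained} and the others \emph{discarded}. Discarded contracts stay in the market and may be used in blocking sets.

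\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\Input{$X_h$, $f_h$, $B_h$\quad\textbf{output:} $Z_h\subseteq X_h$}
\caption{Screening with a falling ceiling}\label{alg:screen}
$Z_h\leftarrow\emptyset$, $E\leftarrow\emptyset$, $\theta\leftarrow(k_h+1)B_h$\;
\ForEach{$x\in X_h$ in order}{
  \If{$x_D\notin E$}{
    \lIf{$x_W\le\theta$}{$Z_h\leftarrow Z_h\cup\{x\}$}
    \lElse{$E\leftarrow E\cup\{x_D\}$, $\theta\leftarrow\theta-B_h$}
  }
}
\Return $Z_h$\;
\end{algorithm}

\begin{lemma}\label{lem:gap}
Under diminishing returns, the following hold for each hospital $h$.
\begin{enumerate}
\item[(a)] Every discarded contract has a wage above $B_h$.
\item[(b)] If a discarded contract $x$ precedes a retained contract $y$, then $x_W>y_W+B_h$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $\theta=(k_h+1-|E|)B_h$. While $\theta\ge B_h$, only expensive doctors can enter $E$, and there are $k_h$ of them. By induction, $\theta\ge B_h$ throughout.

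Let $x$ be discarded. Let $x'$ be the contract at which $x_D$ entered $E$, and let $\theta'$ be the ceiling just before that step. Either $x'=x$ or $x'$ precedes $x$, so $x_W\ge x'_W>\theta'\ge B_h$. This proves (a). A retained contract $y$ that follows $x$ is examined after the ceiling has fallen, so $y_W\le\theta'-B_h$. This proves (b).
\end{proof}

\section{Near-Feasible Stable Mechanism}\label{sec:mech}

Our mechanism is the generalized DA with the greedy choice function of~\cite{KI17}, restricted to retained contracts. For $X'\subseteq X_h$, let
\begin{equation}\label{eq:choice}
\Ch_h(X')=\Bigl\{y\in X'\cap Z_h\Bigm| w_h\bigl(\{x\in X'\cap Z_h\mid x\text{ precedes }y\}\bigr)<B_h\Bigr\}.
\end{equation}
This is the shortest prefix of $X'\cap Z_h$ whose wage bill reaches $B_h$, or all of $X'\cap Z_h$ if no prefix does. The following example shows why the ceiling has to fall.

\begin{example}
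A hospital with budget $10$ has one contract with each of five doctors, and all five are proposed.
\begin{center}
\begin{tabular}{l|ccccc}
 & $d_1$ & $d_2$ & $d_3$ & $d_4$ & $d_5$\\\hline
wage & 6 & 42 & 38 & 12 & 5\\
utility & 60 & 336 & 266 & 72 & 10\\
utility per unit wage & 10 & 8 & 7 & 6 & 2
\end{tabular}
\end{center}
Here $k_h=3$, so the ceiling starts at $40$ and excludes $d_2$. If it stayed at $40$, the greedy rule would choose $d_1$ and $d_3$, with wage bill $44$ and utility $326$. Then $d_2$ alone would block. Algorithm~\ref{alg:screen} instead lowers the ceiling to $30$, excludes $d_3$, and lowers it to $20$. The choice is $d_1$ and $d_4$. Their wage bill is $18$, which leaves both excluded doctors out of reach.
\end{example}

\begin{lemma}\label{lem:choice}
Under diminishing returns, the choice function \eqref{eq:choice} satisfies SUB, IRC, and COM.
\end{lemma}

\begin{proof}
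A contract is rejected if and only if it is discarded or the retained contracts of $X'$ that precede it cost at least $B_h$. Both reasons persist when $X'$ grows, which gives SUB. Deleting contracts outside the chosen prefix does not change that prefix, which gives IRC.

For COM, let $Y=\Ch_h(X')$, and let $X''\subseteq X'$ satisfy $w_h(X'')\le\max\{B_h,w_h(Y)\}$. If $w_h(Y)<B_h$, then $Y=X'\cap Z_h$. By Lemma~\ref{lem:gap}(a), $X''$ contains no discarded contract. So $X''\subseteq Y$ and $f_h(X'')\le f_h(Y)$.

Otherwise, let $y$ be the last contract of $Y$. Then $w_h(X'')\le w_h(Y)<B_h+y_W$. By Lemma~\ref{lem:gap}(b), $X''$ contains no discarded contract that precedes $y$. The retained contracts of $X'$ that precede $y$ all belong to $Y$. Hence every contract in $X''\setminus Y$ follows $y$. With $\lambda=f_h(y)/y_W\ge0$, we obtain
\[
f_h(X''\setminus Y)\le\lambda\,w_h(X''\setminus Y)\le\lambda\,w_h(Y\setminus X'')\le f_h(Y\setminus X''),
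\]
and so $f_h(X'')\le f_h(Y)$.
\end{proof}

The guarantee of the mechanism now follows.

\begin{theorem}\label{thm:upper}
In every market with diminishing returns, the generalized DA with the choice functions \eqref{eq:choice} returns a $B'_H$-stable matching, where
\[
B_h\le B'_h<B_h+\min\{\upperW_h,\ (k_h+1)B_h\}\qquad\text{for all }h\in H.
\]
It can be implemented with $O(|X|\log|X|)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Stability follows from Lemmas~\ref{lem:DA} and~\ref{lem:choice}. A nonempty chosen set costs less than $B_h$ without its last contract. That contract is retained, so its wage is at most $\min\{\upperW_h,(k_h+1)B_h\}$.

Sorting and screening take $O(|X|\log|X|)$ operations. As in~\cite{KI17}, each hospital stores the retained proposals it holds in a heap, and rejects the last one as long as the others cost at least $B_h$. Each contract enters and leaves a heap at most once.
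\end{proof}

Combining Theorem~\ref{thm:upper} with Theorem~\ref{thm:exact}, applied to $\min\{\beta,k+1\}$, and with Theorem~\ref{thm:linear} gives the optimal factors.

\begin{corollary}
Let $k\ge0$ be an integer and let $\beta>0$.
\begin{enumerate}
\item[(a)] For markets with diminishing returns in which $k_h\le k$ and $\upperW_h\le\beta B_h$ for all $h$, the optimal factor is $1+\min\{\beta,k+1\}$. Without the bound on $\upperW_h$, it is $k+2$. Both values are unchanged if we restrict to fixed wages, or to quasi-linear markets with two hospitals.
\item[(b)] For quasi-linear markets with at most $n$ doctors, the optimal factor is at least $\lfloor n/4\rfloor$ and at most $n+2$. The same holds for markets with diminishing returns and at most $n$ doctors.
\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:concl}

Doubling the budgets is not enough for stability once hospitals may sign the contracts that the increase makes affordable. With general additive utilities, no factor depending only on the numbers of doctors and hospitals is enough. With diminishing returns, the optimal factor is two plus the number of expensive doctors per hospital, and one screening pass before deferred acceptance attains it.

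Several questions remain. For quasi-linear markets, we have not determined the constant in $\Theta(n)$. The wages in Theorem~\ref{thm:linear} are integers with $O(n\log n)$ bits, and we do not know whether linear growth persists when wages are polynomially bounded. Finally, we have made no claim about incentives. It is open whether, under diminishing returns, a mechanism that is strategy-proof for doctors can guarantee a factor that does not depend on how large the over-budget wages are.

\appendix

\section{Proof of Theorem~\ref{thm:exact}(i)}\label{app:fixed}

Let $\rho,K,N,L$ be positive integers with
\[
N\ge4\rho\quad\text{and}\quad L\le(N-1)(N-2\rho),
\]
and put $I=(K+1)(N+1)$. The doctors are stars $s_1,\dots,s_K$ and groups $P_1,\dots,P_I$ of $N$ juniors each. Let $M=|D|+1$. The hospitals are $h_0$, with budget $N(N+1)+1$, and $g_{N+1},\dots,g_I$, each with budget $N$.

Star $s_j$ has the single contract $(s_j,h_0,1+(j-1)L)$, with utility $M^{j(N+1)}$. A junior $d\in P_i$ has the contracts
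\[
(d,g_i,1)\ \succ_d\ (d,h_0,1)\ \succ_d\ (d,g_{i+N},2\rho),
\]
with utilities $1$, $M^i$, and $2\rho+1$, respectively. A contract with a hospital that does not exist is omitted. This market has fixed wages.

When $h_0$ turns down a group, its members displace almost all of a better group, which then applies to $h_0$. As a result, $h_0$ always employs about $N$ groups.

\begin{lemma}\label{lem:fixed}
Suppose that $B'_{h_0}\ge B_{h_0}$ and $N\le B'_{g_i}\le\rho N$ for all $i$. Then every $B'_H$-stable matching $X'$ satisfies
\[
w_{h_0}(X')\ge(K-1)L+(N-1)(N-2\rho).
\]
\end{lemma}

\begin{proof}
Call a member of $P_i$ \emph{rejected} if she is employed by neither $g_i$ nor $h_0$. She then prefers $h_0$ to her assignment. Let $t$ be the largest index of a group with a rejected member, and let $t=0$ if there is none.

\medskip\noindent\textbf{Step 1:} \emph{every junior at $h_0$ belongs to a group $P_i$ with $t\le i\le t+N$.}
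If $h_0$ employed a member of $P_i$ with $i<t$, it would block by replacing her with a rejected member of $P_t$. Now let $i>t+N$. No member of $P_{i-N}$ is rejected, so none is employed by $g_i$. Hospital $g_i$ can afford all of $P_i$ and is their first choice. By stability, it employs all of them.

\medskip\noindent\textbf{Step 2:} \emph{$h_0$ employs a star, and its star $s_j$ of largest index satisfies $t\le j(N+1)$.}
By Step~1, $h_0$ pays at most $N(N+1)$ to juniors. If it had no star, it would block by adding $s_1$. If $t>j(N+1)$, it would block by replacing $s_j$ with a rejected member of $P_t$. In particular,
\begin{equation}\label{eq:window}
t+N<(j+1)(N+1)\le I.
\end{equation}

\medskip\noindent\textbf{Step 3:} \emph{$h_0$ employs at least $(N-1)(N-2\rho)$ juniors.}
We show by induction that, for $1\le i<t+N$, more than $N-2\rho$ members of $P_i$ are not employed by $g_i$. For $i\le N$ there is no hospital $g_i$, and the claim is trivial. Let $N<i<t+N$. Since $i-N<t$, Step~1 and the induction hypothesis show that more than $N-2\rho\ge N/2$ members of $P_{i-N}$ are rejected. Hospital $g_i$ can pay at most $\rho N/(2\rho)=N/2$ of them, so one is unemployed. If $g_i$ employed $2\rho$ members of $P_i$, it would block by replacing them with her. This completes the induction. Each of the $N-1$ groups $P_i$ with $t<i<t+N$ has no rejected member, so more than $N-2\rho$ of its members are at $h_0$.

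\medskip\noindent\textbf{Step 4:} \emph{$j=K$.}
By Step~3,
\begin{equation}\label{eq:bill1}
w_{h_0}(X')\ge1+(j-1)L+(N-1)(N-2\rho)\ge1+jL.
\end{equation}
By Step~1 and \eqref{eq:window}, each contract held by $h_0$ has utility at most $M^{(j+1)(N+1)-1}$. There are fewer than $M$ of them, so their total utility is less than $M^{(j+1)(N+1)}$. If $j<K$, the contract of the unemployed star $s_{j+1}$ therefore blocks on its own. Hence $j=K$, and \eqref{eq:bill1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
Fix $\gamma\in(\alpha,\beta)$ and set
\[
\rho=\lceil1+\alpha\rceil,\qquad K=k+2,\qquad L=\lfloor\gamma B_{h_0}/(k+1)\rfloor.
\]
As $N\to\infty$, we have $(N-1)(N-2\rho)/B_{h_0}\to1$ and $L/B_{h_0}\to\gamma/(k+1)<1$. So the parameters are admissible for large $N$, and the following also hold.

The wages of the juniors and of $s_1,s_2$ at $h_0$ are at most $B_{h_0}$, so $k_{h_0}\le k$. The largest wage of $h_0$ is $1+(k+1)L\le\beta B_{h_0}$. The largest wage of each $g_i$ is $2\rho\le\min\{1,\beta\}N$. Finally, the bound of Lemma~\ref{lem:fixed}, divided by $B_{h_0}$, tends to $1+\gamma>1+\alpha$. Thus the factor $1+\alpha$ does not suffice for large $N$.
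\end{proof}

\section{Proofs of Theorem~\ref{thm:exact}(ii) and Theorem~\ref{thm:linear}}\label{app:ql}

Let $K\ge1$ and $N>c\ge1$ be integers, and put
\[
n=N+K,\qquad F_j=(3n)^j,\qquad S=F_{K+1}.
\]
Choose integers $A,C,L$ with
\[
A>c(S+2),\qquad C\ge0,\qquad 1\le L<(N-c)A,
\]
and put $r_j=A+S+(j-1)L$. We define a quasi-linear market with hospitals $h_0$ and $g$, stars $s_1,\dots,s_K$, and $N$ identical juniors. The stars have no contract with $g$, and the other pairs are as follows.
\begin{center}
\begin{tabular}{l|cc}
pair & reservation wage & value\\\hline
$s_j$ and $h_0$ & $r_j$ & $r_j+F_j$\\
a junior and $h_0$ & $A$ & $A+S$\\
a junior and $g$ & $A+C$ & $A+C+S+2$
\end{tabular}
\end{center}
Thus $\upperW_g=A+C+S+2$. Let $B_{h_0}=N(A+S)+1$. We specify $B_g$ later.

Hospital $g$ can employ only a few juniors, but it is willing to take any of them. This keeps the surpluses of all juniors nearly equal.

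\begin{lemma}\label{lem:ql}
Suppose that $B'_{h_0}\ge B_{h_0}$ and $\upperW_g\le B'_g\le c\,\upperW_g$. Then every $B'_H$-stable matching $X'$ satisfies
\[
w_{h_0}(X')\ge r_K+(N-c)A.
\]
\end{lemma}

\begin{proof}
Let $u_d$ be the surplus of doctor $d$ in $X'$, with $u_d=0$ if she is unemployed. Every new contract below raises its doctor's surplus by at least one, so tie-breaking plays no role.

\medskip\noindent\textbf{Step 1:} \emph{some junior is not at $h_0$, and $h_0$ employs a star.}
If all juniors were at $h_0$, their surpluses would be at most $S$ and $g$ would employ nobody. Then $g$ would block by hiring one junior at surplus $S+1$, which costs $\upperW_g-1$ and has utility $1$. Hence $h_0$ pays at most $(N-1)(A+S)$ to juniors. If it had no star, it would block by adding $s_1$ at wage $A+S+1$, which has utility $F_1-1>0$. Let $s_j$ be its star of largest index.

\medskip\noindent\textbf{Step 2:} \emph{every junior $e$ who is not at $h_0$ has $u_e\ge S-F_j-1$.}
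Otherwise, hiring $e$ at surplus $u_e+1$ costs $h_0$ less than $A+S$ and has utility greater than $F_j$. The contract of $s_j$ costs at least $A+S$ and has utility at most $F_j$. So replacing $s_j$ with $e$ would block.

Since $S-F_j-1>0$, every junior who is not at $h_0$ is employed by $g$. There are at most $c$ such juniors, because $(c+1)(A+C)>c\,\upperW_g$. Therefore
\begin{equation}\label{eq:bill2}
w_{h_0}(X')\ge r_j+(N-c)A.
\end{equation}

\medskip\noindent\textbf{Step 3:} \emph{every contract held by $h_0$ has utility at most $F_j+2$.}
This is clear for stars. Let $d$ be a junior at $h_0$. By Steps~1 and~2, some junior $e$ is at $g$. If $u_d+1<u_e$, then $g$ blocks by replacing $e$ with $d$ at surplus $u_d+1$, which lowers its wage bill and raises its utility. Hence $u_d\ge u_e-1\ge S-F_j-2$, and the utility $S-u_d$ is at most $F_j+2$.

\medskip\noindent\textbf{Step 4:} \emph{$j=K$.}
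By Step~3, the utility of $h_0$ is at most
\[
n(F_j+2)<3nF_j-1=F_{j+1}-1.
\]
Suppose that $j<K$. By \eqref{eq:bill2} and $L<(N-c)A$, the wage bill of $h_0$ is at least $r_{j+1}+1$. So hiring only the unemployed star $s_{j+1}$, at wage $r_{j+1}+1$, blocks. Hence $j=K$, and \eqref{eq:bill2} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Fix $\gamma\in(\alpha,\beta)$, let $\mu=\max\{1,1/\beta\}$, and set
\[
K=k+2,\quad c=\lceil(1+\alpha)\mu\rceil,\quad A=NS,\quad C=0,\quad L=\lfloor\gamma B_{h_0}/(k+1)\rfloor,\quad B_g=\mu\,\upperW_g.
\]
Since $C=0$, reservation wages do not depend on the hospital. We have $k_g=0$ and $\upperW_g\le\beta B_g$, and every $B'_g\in[B_g,(1+\alpha)B_g]$ is covered by Lemma~\ref{lem:ql}. As $N\to\infty$,
\[
\frac{(N-c)A}{B_{h_0}}\to1,\qquad\frac{A+2S}{B_{h_0}}\to0,\qquad\frac{L}{B_{h_0}}\to\frac{\gamma}{k+1}<1.
\]
So the parameters are admissible for large $N$. At $h_0$, every wage of a junior is at most $A+S$, and every wage of $s_j$ is at most $A+2S+(j-1)L$. For large $N$, it follows that only $s_3,\dots,s_{k+2}$ can be expensive, and that $\upperW_{h_0}\le\beta B_{h_0}$. The bound of Lemma~\ref{lem:ql}, divided by $B_{h_0}$, tends to $1+\gamma>1+\alpha$. Thus the factor $1+\alpha$ does not suffice for large $N$.
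\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Set
\[
N=K=2\rho,\qquad c=\rho,\qquad A=2\rho^2S+\rho,\qquad L=\rho A-1,\qquad B_g=\upperW_g.
\]
These parameters are admissible, and there are $4\rho$ doctors. The choice $C=0$ makes reservation wages independent of the hospital. The choice $C=(N-1)(A+S)-1$ makes the budgets equal. In either case, suppose that $X'$ is $B'_H$-stable with $B_h\le B'_h\le\rho B_h$ for both hospitals. Lemma~\ref{lem:ql} and $S\ge2\rho$ give
\[
w_{h_0}(X')\ge A+S+(2\rho-1)(\rho A-1)+\rho A>2\rho^2A+A=2\rho^2(A+S)+\rho=\rho B_{h_0}.
\]
This contradicts $w_{h_0}(X')\le B'_{h_0}$.
\end{proof}

\end{document}
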